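# On the best rates for estimating the scale parameter of rank analysis in a linear model with Lipschitz error density

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Rank methods for the linear model are valid under a wide range of error distributions. To standardize them, however, one must estimate a number which depends on the unknown error density. Consider the model

$$y_i=x_i'\beta+e_i,\qquad i=1,2,\cdots, \tag{1.1}$$

where $\beta\in R^p$ is unknown and the $e_i$ are i.i.d. with density $f$ and distribution function $F$. Throughout, the known vectors $x_i$ satisfy

$$\|x_i\|\le M,\qquad n^{-1}\sum_{i=1}^n x_ix_i'\longrightarrow\Sigma>0. \tag{1.2}$$

Let $\mathcal C$ be the class of nondecreasing, right continuous score functions on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. The number in question is the scale parameter

$$\gamma=\gamma(\varphi,f)=\int f\,d\varphi(F).$$

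For the Wilcoxon score it is $\int f^2$. For the sign score it is the density at the median, which also standardizes the least absolute deviations (LAD) estimator.

Estimation of $\gamma$ has a long history. Sen (1966) used rank confidence intervals, and Schweder (1975) and Cheng and Serfling (1981) used kernel methods for smooth scores. A later rank-based approach is in Cassart, Hallin and Paindaveine (2010). For $\int f^2$ the optimal rates are known, and a Lipschitz condition is more than enough for the rate $n^{-1/2}$; see Bickel and Ritov (1988). Koul, Sievers and McKean (1987) obtained consistency uniformly over bounded scores. Li (1995) considered

$$\hat\gamma_n(\varphi)=\sum_{i=1}^n\{\varphi(i/n)-\varphi((i-1)/n)\}\,\hat f_n(\hat e_{(i)}), \tag{1.3}$$

where the $\hat e_{(i)}$ are the ordered residuals and $\hat f_n$ is their kernel density estimator. Her Theorem 5.3 states that, under a Lipschitz condition,

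$$\sup_{\varphi\in\mathcal C}|\hat\gamma_n(\varphi)-\gamma(\varphi,f)|=O(n^{-1/4}\log n)\qquad a.s. \tag{1.4}$$

The exponent $1/4$ is inherited there from a bound for $\sup|\hat f_n-f|$, and that bound can be improved to $(\log n/n)^{1/3}$. One would expect the same improvement in (1.4). In this paper we show that it is impossible, and we identify the scores which prevent it.

Let $\mathcal F$ be the set of densities with mean zero, variance at most $\sigma^2$, and $|f(x)-f(y)|\le L|x-y|$ for all $x,y$. We assume $L\sigma^2\ge1000$, a constant which has not been optimized. Put

$$R_n(\varphi)=\inf_{T}\ \sup_{\beta\in R^p,\ f\in\mathcal F}E|T-\gamma(\varphi,f)|,$$

where $T$ runs over all estimators based on $y_1,\cdots,y_n$. Our results are as follows.

(a) For Lipschitz $f$, and under the conditions of Theorem 3.1, the factor $\log n$ in (1.4) can be replaced by $(\log\log n)^{1/4}$ and by nothing smaller. The best constant is found.

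(b) For every $\varphi\in\mathcal C$, $R_n(\varphi)=O(n^{-1/4})$. Moreover $\limsup n^{1/4}R_n(\varphi)>0$ if and only if $d\varphi$ gives positive mass to a compact Lebesgue null set in $(0,1)$ whose gaps $J$ satisfy $\sum|J|^{1/2}<\infty$ (Theorem 4.3).

(c) For every $\varphi\in\mathcal C$ which is smooth near $0$ and $1$, however singular in between, $R_n(\varphi)$ is determined up to constant factors (Theorem 4.2). In particular, if $d\varphi$ is an Ahlfors regular measure of dimension $d<1$ with support in $(0,1)$, the rate is

$$n^{-1/4}\quad(d<\tfrac12),\qquad n^{-1/4}/\log n\quad(d=\tfrac12),\qquad n^{-d/2}\quad(d>\tfrac12).$$

The obstruction is not the estimation of $f$. A rank fixes the level $t=F(x)$ only to within $n^{-1/2}$, and near a deep trough of $f$ the function $f(F^{-1}(t))$ behaves like a square root. The variance bound limits the number and position of the troughs, and this produces the sets in (b). They are the $\frac12$-Beurling–Carleson sets of complex analysis. The form of (b) resembles the Korenblum–Roberts criterion for cyclic inner functions; see Ivrii and Nicolau (2022) for both notions. We know of no earlier determination of minimax rates for continuous singular scores.

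Known tools are listed in section 2, and (a) is proved in section 3. The minimax theory is in section 4. Section 5 treats scores of fractional dimension and the rate $n^{-1/2}$.

## 2. Preliminaries

We extend $\varphi$ by $0$ to the left of $[0,1]$ and by $1$ to the right, and write $\mu=d\varphi$. Let $Q=F^{-1}$. The density-quantile function (Parzen (1979)) is $g(t)=f(Q(t))$ for $0<t<1$, and we put $g=0$ elsewhere. Thus $\gamma=\int g\,d\mu$. The letters $c,C$ denote positive constants which may change from line to line.

LEMMA 2.1. (i) *If $f$ has Lipschitz constant $L$, then $f=g\circ F$, $f\le\sqrt L$, and*

$$|g(t)^2-g(u)^2|\le2L|t-u|,\qquad |g(t)-g(u)|\le(2L|t-u|)^{1/2}. \tag{2.1}$$

*If $f\in\mathcal F$, then also $\int_\varepsilon^{1-\varepsilon}dt/g\le2\sigma\varepsilon^{-1/2}$.*

(ii) *Let $g\ge0$ be continuous on $[\alpha,\alpha']$, with finitely many zeros, which include both ends. Suppose that $g$ is locally Lipschitz elsewhere, $|gg'|\le1$, and $x(t)=\int_\alpha^tdu/g$ is finite. Then $q(x(t))=g(t)$ defines a $1$-Lipschitz function $q$ supported by $[0,x(\alpha')]$, and $\int_0^{x(t)}q=t-\alpha$.*

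PROOF. We have $|f(y)^2-f(x)^2|=|\int_x^y2ff'|\le2L|F(y)-F(x)|$, and $f$ vanishes at infinity. This gives the first assertions. Since $Q'=1/g$ a.e., the integral is at most $Q(1-\varepsilon)-Q(\varepsilon)$, and Chebyshev's inequality applies. In (ii), $q'(x(t))=g(t)g'(t)$ and $q\,dx=dt$. □

Let $G_m$ be the empirical distribution function of the uniform variables $F(e_1),\cdots,F(e_m)$, and let

$$\Delta_m=\sup_{0\le t\le1}|G_m(t)-t|=\sup_{0<t\le1}|G_m^{-1}(t)-t|.$$

THEOREM 2.1. (*Massart* (1990), *Chung* (1949), *Bahadur* (1966)). *For $s>0$, $P(\Delta_m\ge s)\le2e^{-2ms^2}$. For each $t\in(0,1)$, almost surely,*

$$\limsup_m\frac{\sqrt m\,\Delta_m}{\sqrt{2\log\log m}}=\frac12,\qquad \limsup_m\frac{\sqrt m\,|G_m^{-1}(t)-t|}{\sqrt{2\log\log m}}=\sqrt{t(1-t)}.$$

THEOREM 2.2. (*Le Cam's Two-Point Bound; see Tsybakov* (2009), *Chapter* 2). *If $f_0,f_1\in\mathcal F$ and $\chi^2=\int(f_1-f_0)^2/f_0\le\kappa/n$, then*

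$$R_n(\varphi)\ge\tfrac14e^{-\kappa}|\gamma(\varphi,f_1)-\gamma(\varphi,f_0)|.$$

We also use the Hardy–Littlewood inequality $\|w^*\|_2\le C\|w\|_2$, where $w^*(t)=\sup_{r>0}(2r)^{-1}\int_{t-r}^{t+r}|w|$.

## 3. Exact almost sure rate of the estimator based on residuals

Let $\hat e_i=y_i-x_i'\hat\beta_n$ and $\hat f_n(x)=(nh_n)^{-1}\sum_iK((\hat e_i-x)/h_n)$. We require only

$$\|\hat\beta_n-\beta\|=O(n^{-1/4})\qquad a.s. \tag{3.1}$$

For errors with mean zero and finite variance, $\sum_i i^{-2/3}x_ie_i$ converges a.s. By Kronecker's lemma, the least squares estimator then has error $o(n^{-1/3})$. For the LAD estimator, (3.1) follows from Lemma 4.4 of Li (1995) when the median is zero and $f$ is continuous and positive there.

THEOREM 3.1. (*Law of the Iterated Logarithm for $\hat\gamma_n$*). *Suppose that $f$ has Lipschitz constant $L$ and that* (3.1) *holds. Let $K$ be a probability density of bounded variation with compact support, and let*

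$$h_n=O(n^{-1/4}),\qquad \sqrt n\,h_n/\log n\longrightarrow\infty.$$

*Then*

$$\limsup_n\Big(\frac n{\log\log n}\Big)^{1/4}\sup_{\varphi\in\mathcal C}|\hat\gamma_n(\varphi)-\gamma(\varphi,f)|\le(2L^2)^{1/4}\qquad a.s. \tag{3.2}$$

*If $f(x)\sim L|x-x_0|$ as $x\to x_0$, and $t_0=F(x_0)$, the left side is at least $\{8L^2t_0(1-t_0)\}^{1/4}$. In particular, equality holds in* (3.2) *for $f(x)=|x|e^{-x^2}$, $L=1$, and least squares residuals.*

PROOF. For $b\in n^{-1}Z^p$ with $\|b\|\le1$, let $P_b$ be the empirical measure of $e_i-x_i'b$, $i\le n$, and let $\bar P_b=EP_b$. The density of $\bar P_b$ is at most $\sqrt L$ and is within $LM\|b\|$ of $f$.

There are polynomially many pairs $(b,J)$ in which $J$ is an interval with ends among the $j/n$-quantiles of $\bar P_b$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for large $n$ they all satisfy

$$|P_b(J)-\bar P_b(J)|\le C\{(\bar P_b(J)\log n/n)^{1/2}+\log n/n\}.$$

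Inner and outer approximation extends this to all intervals $J$.

Take $b$ nearest to $\hat\beta_n-\beta$, so that $|\hat e_i-(e_i-x_i'b)|\le C/n$. Enlarging and shrinking $J$ by $C/n$, we obtain, uniformly over intervals of length $O(h_n)$,

$$\Big|n^{-1}\#\{i:\hat e_i\in J\}-\int_Jf\Big|\le C\{(h_n\log n/n)^{1/2}+h_n\|\hat\beta_n-\beta\|\}.$$

The kernel is an integral of indicators of subintervals of a fixed bounded interval with respect to a finite signed measure. Hence

$$\sup_x|\hat f_n(x)-f(x)|\le C\Big\{\Big(\frac{\log n}{nh_n}\Big)^{1/2}+\|\hat\beta_n-\beta\|+h_n\Big\}=O(n^{-1/4}). \tag{3.3}$$

Also $|\hat e_{(i)}-e_{(i)}|\le M\|\hat\beta_n-\beta\|$. Therefore, uniformly in $\varphi$,

$$\hat\gamma_n(\varphi)-\gamma(\varphi,f)=\int\{g(G_n^{-1}(t))-g(t)\}\,d\mu(t)+O(n^{-1/4})\qquad a.s.$$

By (2.1) the integral is at most $(2L\Delta_n)^{1/2}$ in absolute value, and Theorem 2.1 gives (3.2).

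For the lower bound, let $\mu$ be the unit mass at $t_0$. Since $g(t_0+u)\sim(2L|u|)^{1/2}$ as $u\to0$, the last assertion of Theorem 2.1 applies. □

## 4. Minimax theory for a given score function

Multiplying the observations by $\sqrt L$, we may assume from now on that $L=1$ and $\sigma^2\ge1000$. We write $\delta=n^{-1/2}$ and take $n$ large. Constants may depend on $\sigma$, the design and, unless otherwise stated, $\varphi$. They never depend on $n$, $\beta$ or $f$.

A *chain* is a finite family of adjacent intervals $(t_{j-1},t_j]$ of the real line, each of length at most $1$. Its *weight* is $\sum_j(t_j-t_{j-1})^{1/2}$. Define

$$v(\psi,I)=|I|^{-1/2}\inf_{z\in R}\int_I|\psi-z|,\qquad V(\psi)=\sup\sum_Iv(\psi,I),$$

where the supremum is over chains of weight at most $1$. Then $V$ is a translation invariant seminorm, possibly infinite. Sums of mean oscillations over partitions go back to John and Nirenberg (1961). Here the restriction on the weight reflects the variance bound.

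With $\varphi_a(t)=\varphi(t+a)-\varphi(t)$, put

$$\Omega(\mu,\delta)=\sup_{0<a\le\delta}V(\varphi_a),$$

$$N(\mu,\delta)=\sup\Big\{\int b\,d\mu:\ b\ge0\text{ is 1-Lipschitz on }[0,1],\ \|b\|_2\le\delta\Big\}.$$

For $0<\varepsilon<1/2$, let $\Omega_\varepsilon$ be defined like $\Omega$, using only chains inside $[\varepsilon,1-\varepsilon]$.

The quantity $N$ is a modulus of continuity of a linear functional, of the kind used by Donoho and Liu (1991). It measures the cost of not knowing the density. The quantity $\Omega$ measures the cost of not knowing the quantiles.

Note that $N\ge\delta$ for $\varphi\in\mathcal C$. We also regard $R_n$, $\Omega$ and $N$ as functions of a finite positive measure $\mu$. All three are homogeneous and subadditive.

### 4.1. Some lemmas

For a Lipschitz function $b$ with compact support, Fubini's theorem gives

$$\int\{b(t)-b(t-a)\}\,d\mu(t)=\int b'\varphi_a. \tag{4.1}$$

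LEMMA 4.1. *Let $\varphi\in\mathcal C$ and $0<a\le\delta$.*

(i) *A chain of weight $z$ splits into at most $2z+1$ chains of weight at most $1$.*

(ii) *For $I=(l,r]$,*

$$v(\varphi_a,I)\le\min(|I|^{1/2},\delta|I|^{-1/2})\{\mu(I)+\mu(I+a)\}. \tag{4.2}$$

*In particular $\sum v(\varphi_a,I)\le2\delta^{1/2}$ for every chain.*

(iii) *If $\mu$ has a density of bounded variation, then $\sum v(\varphi_a,I)\le C\delta$ for every chain, and $N(\mu,\delta)\le C\delta$.*

(iv) $N(\mu,\delta)\le\delta+(2\delta\sup\varphi_\delta)^{1/2}$.

PROOF. (i) Form maximal consecutive groups of weight at most $1$. Two neighbouring groups have total weight above $1$.

(ii) On $I$ we have $|\varphi_a-\varphi_a(l)|\le\mu(I)+\mu(I+a)$. If $|I|>a$, we also have $\int_I\varphi_a\le a\mu((l,r+a])\le a\{\mu(I)+\mu(I+a)\}$.

(iii) The total variation of $\varphi_a$ is at most $Ca$, and $v(\varphi_a,I)$ is at most its variation on $I$. The bound for $N$ is Schwarz's inequality.

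(iv) The function $\psi=\varphi_\delta/\delta$ is the density of $X-\delta U$, where $X\sim\mu$ and $U$ is independent and uniform on $[0,1]$. Extend $b$ evenly to $[-1,1]$. Then $\int b\,d\mu\le\delta+\int b\psi\le\delta+\sqrt2\,\delta\|\psi\|_2$, and $\|\psi\|_2^2\le\sup\psi$. □

LEMMA 4.2. *For $\varphi\in\mathcal C$ there is a probability density $w$ on $[0,1]$, with distribution function $W$, such that*

$$\|W-\varphi\|_1+\delta\|w\|_2\le2N(\mu,\delta). \tag{4.3}$$

PROOF. Let $\Phi(b,w)=\int b\,d\mu-\int bw+\delta\|w\|_2$. Here $b$ runs over the $1$-Lipschitz functions with $b(0)=0$, a compact convex subset of $C[0,1]$, and $w$ runs over the probability densities in $L_2[0,1]$. The function $\Phi$ is continuous, affine in $b$ and convex in $w$. So $\inf_w\sup_b\Phi=\sup_b\inf_w\Phi$ by the theorem of Sion (1958).

Integration by parts shows that $\sup_b\Phi$ is the left side of (4.3). Given $b$, add a constant so that $\|b_+\|_2=\delta$. This does not change $\Phi$. For $w=b_+/\int b_+$ we then have $\int bw=\delta\|w\|_2$, so $\Phi\le\int b_+\,d\mu\le N$. □

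We now define an estimator. Let $m=[n/2]$, compute the least squares estimator $\hat\beta$ from the first $m$ observations, and form all $n$ residuals $\hat e_i$ from it. Let $\hat Q$ be the empirical quantile function of the first $m$ residuals, and let

$$\hat f(x;h)=\frac{\#\{i>m:|\hat e_i-x|\le h\}}{2h(n-m)}.$$

With $W$ from Lemma 4.2, put, for $0<u,s<1$,

$$t(u,s)=\varphi^{-1}(u)-\delta s,\qquad h(u)=|\varphi^{-1}(u)-W^{-1}(u)|+\delta,$$

and define

$$T_n=\iint_{t(u,s)>0}\hat f\big(\hat Q(t(u,s));h(u)\big)\,du\,ds.$$

This is a split-sample form of (1.3). The score is smoothed over about $\sqrt n$ ranks, and the window width varies with the rank. In the next two lemmas,

$$\psi=\varphi_\delta/\delta,\qquad \Gamma_n=\int_0^1g(G_m^{-1}(t))\,\psi(t)\,dt.$$

LEMMA 4.3. *For $\varphi\in\mathcal C$ and $f\in\mathcal F$, $E|T_n-\Gamma_n|\le CN(\mu,\delta)$, with $C$ independent of $\varphi$.*

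PROOF. Let $D=M\|\hat\beta-\beta\|$. By (1.2), $ED^2\le C\delta^2$. Further,

$$|\hat Q(t)-Q(G_m^{-1}(t))|\le D,\qquad |F(\hat Q(t))-t|\le D+\Delta_m. \tag{4.4}$$

Condition on the first $m$ observations. The other residuals are then independent, with densities bounded by $1$ and within $D$ of $f$. Since $t(u,s)$ has density $\psi$, the conditional mean of $T_n$ differs from $\Gamma_n$ by at most

$$\int_0^1h(u)\,du+2D=\|W-\varphi\|_1+\delta+2D. \tag{4.5}$$

We can write $T_n=(n-m)^{-1}\sum_{i>m}k(\hat e_i)$. Here $k$ is the integral over $(u,s)$ of the uniform densities with centre $\hat Q(t(u,s))$ and half-width $h(u)$. So the conditional variance is at most $2\delta^2\int k^2$.

Take two of these uniform densities, with $h(u')\le h(u)$. Their inner product is at most $1/(2h(u))$, and it vanishes unless their centres are within $2h(u)$. In that case (4.4) and $|W^{-1}(u)-t(u,s)|\le h(u)$ give

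$$|W^{-1}(u)-W^{-1}(u')|\le\Lambda h(u),\qquad \Lambda=4+2(D+\Delta_m)/\delta.$$

The set of such $u'$ has measure at most $2\Lambda h(u)\,w^*(W^{-1}(u))$. By symmetry,

$$\int k^2\le2\Lambda\int ww^*\le C\Lambda\|w\|_2^2.$$

Since $E\Lambda\le C$, the assertion follows from (4.3) and (4.5). □

LEMMA 4.4. *For $\varphi\in\mathcal C$ and $f\in\mathcal F$, the error $E|\Gamma_n-\gamma|$ is at most*

(i) *$C\delta^{1/2}$, with $C$ independent of $\varphi$;*

(ii) *$C\delta$, if $\mu$ has a density of bounded variation;*

(iii) *$C\{\Omega(\mu,\delta)+\delta\}$, if $\mu$ is carried by some $[\varepsilon,1-\varepsilon]$.*

PROOF. We make a Whitney decomposition of $g$. Let $\bar g=\max(g,\delta)$ and $b=\bar g-\delta$. Replacing $g$ by $b$ changes each of $\Gamma_n$ and $\gamma$ by at most $\delta$. Define

$$t_0=0,\qquad t_{k+1}=t_k+\bar g(t_k)^2/4,\qquad I_k=(t_{k-1},t_{k+1}]\quad(k\ge1).$$

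By (2.1), $\bar g^2/\bar g(t_k)^2$ lies in $[1/2,3/2]$ on $[t_k,t_{k+1}]$. Hence the two parts of $I_k$ have comparable lengths, $|I_k|\le1/2$, and $\bar g\asymp|I_k|^{1/2}$ on $I_k$.

Let $\chi_k$ be the piecewise linear function equal to $1$ at $t_k$ and to $0$ at the other nodes, and let $b_k=b\chi_k$. Since $b=0$ outside $[t_1,1]$, $b=\sum_kb_k$ is a finite sum. We keep the indices with $t_{k-1}<1$. Since $|b'|\le1/\bar g$, we have $|b_k'|\le C|I_k|^{-1/2}$. Also $\int b_k'=0$. Therefore

$$\sum_k\Big|\int b_k'(u)\varphi_a(u+s)\,du\Big|\le CY(a,s),\qquad Y(a,s)=\sum_kv(\varphi_a,I_k+s). \tag{4.6}$$

Averaging (4.1) over $a\in(0,\delta)$ now gives

$$\Big|\int b\,d\mu-\int b\psi\Big|\le C\sup_{0<a\le\delta}Y(a,0). \tag{4.7}$$

Let $\Psi$ be a primitive of $\psi$. Put $\xi(u)=G_m(u)-u$ on $[0,1]$ and $\xi=0$ elsewhere. Since $G_m^{-1}(t)\le u$ is equivalent to $t\le G_m(u)$,

$$\int b\psi-\int_0^1b(G_m^{-1}(t))\psi(t)\,dt=\int b'(u)\{\Psi(u+\xi(u))-\Psi(u)\}\,du=J_1+J_2,$$

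where

$$J_1=\sum_k\int b_k'(u)\{\Psi(u+\xi(u))-\Psi(u+\xi(t_k))\}\,du,$$

$$J_2=\sum_k\int b_k'(u)\{\Psi(u+\xi(t_k))-\Psi(u)\}\,du.$$

The difference in braces in $J_1$ is bounded in absolute value by

$$|\xi(u)-\xi(t_k)|\ \delta^{-1}\int 1\{|t-u|\le\Delta_m+\delta\}\,d\mu(t).$$

For $u\in I_k$ we have $E(\xi(u)-\xi(t_k))^2\le|I_k|/m$. Each point lies in at most two $I_k$. Thus Schwarz's inequality and Theorem 2.1 give

$$E|J_1|\le C\iint P(\Delta_m\ge|t-u|-\delta)^{1/2}\,du\,d\mu(t)\le C\delta. \tag{4.8}$$

The difference in braces in $J_2$ equals $\int_0^{\xi(t_k)}\psi(u+s)\,ds$. So by (4.6),

$$E|J_2|\le C\delta^{-1}E\int_{|s|\le\Delta_m}Y(\delta,s)\,ds\le C\delta^{-1}\int e^{-2ms^2}Y(\delta,s)\,ds. \tag{4.9}$$

The $I_k$ with even $k$ form a chain, and so do those with odd $k$. Hence (i) and (ii) follow from (4.7)–(4.9) and Lemma 4.1.

For (iii), let $\delta\le\varepsilon/4$ and $|s|\le\varepsilon/4$. Only the $I_k$ which meet $[\varepsilon/2,1-\varepsilon/2]$ contribute to $Y(a,s)$, and at most four of them are not contained in this interval. By Lemma 2.1 their total weight is at most

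$$4+C\int_{\varepsilon/2}^{1-\varepsilon/2}dt/g\le C.$$

Lemma 4.1 (i) gives $Y(a,s)\le C\Omega(\mu,\delta)$. The range $|s|>\varepsilon/4$ contributes an exponentially small amount to (4.9), since $Y\le4\delta^{1/2}$. □

For a nonempty compact set $A$, let $A_r=\{t:\mathrm{dist}(t,A)\le r\}$ and

$$H(A,\delta)=\int_\delta^2|A_r|\,r^{-3/2}\,dr.$$

The *gaps* of $A$ are the bounded components $J$ of its complement. Call $A$ *thin* if $|A|=0$ and $\sum|J|^{1/2}<\infty$. Part (i) of the next lemma is standard; compare Lemma 3.1 of Ivrii and Nicolau (2022).

LEMMA 4.5. (i) *$A$ is thin if and only if $H(A,0)<\infty$, and then $|A_r|=O(r^{1/2})$ as $r\to0$. The set $A$ of endpoints of a chain of weight at most $1$ satisfies $H(A,0)\le8\sqrt2$.*

(ii) *Let $A\subset[2\varepsilon,1-2\varepsilon]$ and $0<a\le\delta\le\varepsilon/2$. Let $\mathcal J$ consist of the cells of a grid of mesh $\delta$ which are at distance at most $\delta$ from $A$. Then*

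$$\sum_{I\in\mathcal J}v(\varphi_a,I)\le CH(A,\delta)\,\Omega_\varepsilon(\mu,\delta).$$

PROOF. Part (i) follows from

$$|A_r|=|A|+2r+\sum_J\min(|J|,2r),\qquad \int_0^\infty\min(|J|,2r)\,r^{-3/2}dr=4\sqrt2\,|J|^{1/2}.$$

The first formula also shows that $|A_{\lambda r}|\le\lambda|A_r|$ for $\lambda\ge1$.

In (ii), the endpoints of the cells define a chain inside $[\varepsilon,1-\varepsilon]$. It contains $\mathcal J$, and its intervals have length at least $\delta$. For $r\ge\delta$, those of length at most $r$ lie in $A_{3r}$, so $\sum_{|I|\le r}|I|\le3|A_r|$. Integration against $r^{-3/2}dr$ over $[\delta,2]$ shows that the weight is at most $CH(A,\delta)$. Since $H(A,\delta)\ge1$, Lemma 4.1 (i) completes the proof. □

### 4.2. Main results

We begin with a lower bound which holds for all scores.

THEOREM 4.1. (*Lower Bound*). *For $\varphi\in\mathcal C$, $0<\varepsilon<1/2$ and $\delta\le\varepsilon/2$,*

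$$R_n(\varphi)\ge\tfrac1{32}\,e^{-11/\varepsilon}\,\Omega_\varepsilon(\mu,\delta).$$

PROOF. Fix $0<a\le\delta$ and a chain of weight at most $1$ inside $[\varepsilon,1-\varepsilon]$.

On each interval $I$ of the chain, let $z$ be a median of $\varphi_a$ and put $b'=|I|^{-1/2}\,\mathrm{sign}(\varphi_a-z)$. On the set where $\varphi_a=z$, choose the value of the sign in $[-1,1]$ so that $\int_Ib'=0$. This defines a Lipschitz function $b$ which vanishes off the chain and at all its endpoints, and

$$\int b'\varphi_a=\sum_Iv(\varphi_a,I). \tag{4.10}$$

Let $\rho(t)$ be the distance from $t$ to the set consisting of these endpoints, $\varepsilon$ and $1-\varepsilon$. Then $|b|\le\rho^{1/2}$ and $|b'|\le\rho^{-1/2}$. On $[\varepsilon,1-\varepsilon]$ put

$$g_0=\tfrac12\rho^{1/2},\qquad g_1=\tfrac12\rho^{1/2}+\tfrac14b.$$

We have $\frac14\rho^{1/2}\le g_j\le\frac34\rho^{1/2}$ and $|g_jg_j'|\le1$. The integral of $\rho^{-1/2}$ between consecutive zeros at distance $l$ is $2\sqrt{2l}$. Hence

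$$\int dt/g_j\le8\sqrt2\,(1+\sqrt2)<28.$$

Lemma 2.1 (ii) gives $1$-Lipschitz functions $q_j$ of mass $1-2\varepsilon$, supported in $[0,28]$. With $\lambda(x)=(1-|x|)_+$, define for $j\in\{0,1\}$ and $s\in\{0,a\}$

$$f_{j,s}(x)=q_j(x)+(\tfrac\varepsilon2-s)\lambda(x+31)+(\tfrac\varepsilon2+2s)\lambda(x+1)+(\varepsilon-s)\lambda(x-29).$$

These are $1$-Lipschitz densities supported in $[-32,30]$, so their variances are at most $31^2<1000$. The mean of $f_{j,s}$ does not depend on $s$. After a translation depending only on $j$, which does not change $\gamma$, they belong to $\mathcal F$. The $\chi^2$ distance of $f_{j,a}$ from $f_{j,0}$ is $11a^2/\varepsilon\le11/(n\varepsilon)$.

The density-quantile function of $f_{j,s}$ is $g_j(t-s)$ on $[\varepsilon+s,1-\varepsilon+s]$. Elsewhere it does not depend on $j$. Thus

$$\gamma(\varphi,f_{1,s})-\gamma(\varphi,f_{0,s})=\tfrac14\int b(t-s)\,d\mu(t).$$

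Subtract the cases $s=0$ and $s=a$, and use (4.1) and (4.10). For at least one $j$ we obtain

$$|\gamma(\varphi,f_{j,a})-\gamma(\varphi,f_{j,0})|\ge\tfrac18\sum_Iv(\varphi_a,I).$$

Now apply Theorem 2.2 and take the supremum over $a$ and the chain. □

Call $\varphi$ *regular at the ends* if, for some $\varepsilon\in(0,1/2)$, the restriction of $\mu$ to the complement of $[\varepsilon,1-\varepsilon]$ has a density of bounded variation. Nothing is required on $[\varepsilon,1-\varepsilon]$.

THEOREM 4.2. (*Minimax Rate*). *If $\varphi\in\mathcal C$ is regular at the ends, then*

$$R_n(\varphi)\asymp\Omega(\mu,n^{-1/2})+N(\mu,n^{-1/2}).$$

PROOF. Write $\mu=\mu_1+\mu_2$, where $\mu_1$ is the restriction to $[\varepsilon,1-\varepsilon]$. By Lemma 4.1 (iii), $\Omega(\mu_1,\delta)\le\Omega(\mu,\delta)+C\delta$. Apply Lemmas 4.3 and 4.4 to the normalized measures $\mu_1$ and $\mu_2$. Since $N(\mu_j,\delta)\le N(\mu,\delta)$ and $\delta\le N(\mu,\delta)$, this gives the upper bound.

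For the lower bound it suffices to prove

$$R_n\ge c\delta,\qquad R_n\ge c\,\Omega(\mu,\delta)-C\delta,\qquad R_n\ge cN(\mu,\delta)-C\delta. \tag{4.11}$$

The first follows from Theorem 2.2 for centred normal densities with standard deviations $1$ and $1+\delta$. Indeed, $\gamma$ is positive and inversely proportional to the scale.

For the second, take a chain of weight at most $1$, and consider its intervals not contained in $[\varepsilon/4,1-\varepsilon/4]$. On these, $\mu_2$ contributes at most $C\delta$ to $\sum v(\varphi_a,I)$. The measure $\mu_1$ contributes only when $|I|\ge\varepsilon/4$, and so at most $2\varepsilon^{-1/2}\int\varphi_a\le C\delta$ in total. Thus $\Omega\le\Omega_{\varepsilon/4}+C\delta$, and Theorem 4.1 applies.

For the third, let $b$ be as in the definition of $N$, and let $f_0,F_0,Q_0,g_0$ refer to the standard normal law. Fix a Lipschitz function $0\le\zeta\le1$ which equals $1$ on $[\varepsilon,1-\varepsilon]$ and $0$ outside $[\varepsilon/2,1-\varepsilon/2]$. Put

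$$B=\zeta\cdot(b-\alpha_0-\alpha_1Q_0),$$

with $\alpha_0,\alpha_1$ chosen so that $\int B=\int BQ_0=0$. This linear system has a fixed positive definite matrix, so $|\alpha_0|+|\alpha_1|\le C\delta$. Hence $\|B\|_2\le C\delta$ and $|B|+|B'|\le C$.

For a small fixed $\eta>0$, the density $f_1=f_0\cdot(1+\eta B\circ F_0)$ belongs to $\mathcal F$, is at least $f_0/2$, and has $\chi^2\le C\delta^2$. Its distribution function is $\theta\circ F_0$, where $\theta(t)=t+\eta\int_0^tB$. The map $\theta$ moves points by at most $C\delta$, and it is the identity outside $[\varepsilon/2,1-\varepsilon/2]$. So the density-quantile function of $f_1$ is, uniformly on $[0,1]$,

$$\{g_0(1+\eta B)\}\circ\theta^{-1}=g_0+\eta g_0\zeta b+O(\delta).$$

Since $\int b\,d\mu_2\le C\delta$, we get $\gamma(\varphi,f_1)-\gamma(\varphi,f_0)\ge c\int b\,d\mu-C\delta$. Theorem 2.2 completes the proof of (4.11). □

The next theorem needs no condition at the ends.

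THEOREM 4.3. (*The Scores with Rate $n^{-1/4}$*). *We have $\sup_{\varphi\in\mathcal C}R_n(\varphi)\le Cn^{-1/4}$. For $\varphi\in\mathcal C$,*

$$\limsup_n n^{1/4}R_n(\varphi)>0$$

*if and only if $\mu(A)>0$ for some thin set $A\subset(0,1)$.*

PROOF. The uniform bound follows from Lemmas 4.1 (iv), 4.3 and 4.4 (i).

*Necessity.* Suppose that $\mu$ vanishes on all thin subsets of $(0,1)$. Assume first that it is carried by some $[\varepsilon,1-\varepsilon]$. It has no atoms, so $N=o(\delta^{1/2})$ by Lemma 4.1 (iv). Separating the intervals longer than $\sqrt\delta$ in (4.2), we obtain

$$\Omega(\mu,\delta)\le2\delta^{3/4}+2\delta^{1/2}\sup_A\mu(A_{\sqrt\delta}), \tag{4.12}$$

where $A$ runs over the endpoint sets of chains of weight at most $1$. This inequality holds for every $\varphi\in\mathcal C$.

Suppose that the supremum does not tend to zero. Then there are $r_k\to0$ and endpoint sets $A^k\subset[-2,3]$ with $\mu((A^k)_{r_k})\ge c$. A subsequence converges in the Hausdorff metric to a compact set $A$. For each $r>0$, eventually

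$$(A^k)_{r_k}\subset A_r,\qquad A_{r/2}\subset(A^k)_r.$$

The first inclusion gives $\mu(A)\ge c$. The second, with Fatou's lemma and Lemma 4.5 (i), gives $H(A,0)<\infty$. So $A\cap[\varepsilon,1-\varepsilon]$ is thin and has positive mass, a contradiction. Theorem 4.2 now yields $R_n=o(n^{-1/4})$.

In general, an atom at $1$ does not contribute to $\gamma$. By subadditivity and the uniform bound,

$$\limsup_n n^{1/4}R_n\le C\mu\big((0,\varepsilon)\cup(1-\varepsilon,1)\big),$$

with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$.

*Sufficiency.* Let $A\subset[2\varepsilon,1-2\varepsilon]$ be thin, with $\mu(A)>0$. We show that $\mu$ is unevenly distributed near $A$ at many scales.

For $z\in[0,1]$, let $\mathcal D_j$ be the grid of intervals $(z+i2^{-j},z+(i+1)2^{-j}]$, and let $I_j(t)$ be the one containing $t$. Let $\kappa(I)$ be the absolute difference of the masses of the two halves of $I$. Then $\mu(I_{j+1}(t))\le\frac12\{\mu(I_j(t))+\kappa(I_j(t))\}$. Hence, for $\mu$-a.e. $t$,

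$$\log\{2^k\mu(I_k(t))\}\le\sum_{j=0}^{k-1}\frac{\kappa(I_j(t))}{\mu(I_j(t))}. \tag{4.13}$$

At most $C2^{k/2}$ cells of $\mathcal D_k$ meet $A$. So the points $t\in A$ with $\mu(I_k(t))<2^{-2k/3}$ have mass at most $C2^{-k/6}$, which is below $\mu(A)/2$ for large $k$. Integrating (4.13) over the other points of $A$, we get, uniformly in $z$,

$$\sum_{j=0}^{k-1}\ \sum_{I\in\mathcal D_j,\ I\cap A\ne\emptyset}\kappa(I)\ge\frac{\mu(A)\log2}{6}\,k. \tag{4.14}$$

Each inner sum is at most $1$. With $a=2^{-j-1}$, its average over $z$ equals

$$2^j\int_{\{t:\ (t,t+2a]\cap A\ne\emptyset\}}|\varphi_a(t+a)-\varphi_a(t)|\,dt. \tag{4.15}$$

The part of the integral over $(la,(l+1)a]$ is at most $2^{-j/2}v(\varphi_a,J_l)$, where $J_l=(la,(l+2)a]$. It vanishes unless $J_l$ is within $2^{-j}$ of $A$. Apply Lemma 4.5 (ii) to even and odd $l$ separately. For large $j$, this bounds (4.15) by $C2^{j/2}\Omega_\varepsilon(\mu,2^{-j})$.

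By (4.14), this sequence cannot tend to zero. Theorem 4.1 with $n=4^j$ finishes the proof. □

### 4.3. Remarks

The densities in the proof of Theorem 4.1 have zeros, but $R_n$ does not change if $\mathcal F$ is restricted to everywhere positive densities. To see this, let $f\in\mathcal F$ and $f_\eta=(1-\eta)f+\eta f_0$, with $f_0$ standard normal. Then $f_\eta\in\mathcal F$, and its joint density is at least $(1-\eta)^n$ times that of $f$. By (2.1), $|\gamma(\varphi,f_\eta)-\gamma(\varphi,f)|\le\eta+\sqrt{2\eta}$. Now let $\eta\to0$ with $n$ fixed.

Deep troughs, on the other hand, are essential. If $f'/f$ is bounded, then $g$ is Lipschitz. For such an $f\in\mathcal F$, least squares residuals and $h_n=(\log n/n)^{1/3}$, the proof of Theorem 3.1 gives the rate $(\log n/n)^{1/3}$ in (1.4).

For scores which are not regular at the ends, Theorems 4.1 and 4.3 apply, but we have not determined the exact order of $R_n$.

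## 5. Some related topics

### 5.1. Scores of fractional dimension

The measure $\mu$ is *Ahlfors regular of dimension $d$* if $cr^d\le\mu([t-r,t+r])\le Cr^d$ for all $t$ in its support and $0<r\le1$. The sign score has $d=0$. A Cantor function on $[1/4,3/4]$ with contraction ratio $\lambda<1/2$ has $d=\log2/\log(1/\lambda)$.

THEOREM 5.1. *Let $\mu$ be Ahlfors regular of dimension $d\in[0,1)$, with support in $(0,1)$. Then*

$$R_n(\varphi)\asymp\begin{cases}n^{-1/4},&d<1/2,\\ n^{-1/4}/\log n,&d=1/2,\\ n^{-d/2},&d>1/2.\end{cases}$$

PROOF. For the upper bounds we use Theorem 4.2. Lemma 4.1 (iv) gives $N\le C\delta^{(1+d)/2}$, which is at most of the stated order. For $d<1/2$, use $\Omega\le2\delta^{1/2}$. For $d>1/2$, (4.2) and $\mu(I)\le C|I|^d$ give $v(\varphi_a,I)\le C\delta^d|I|^{1/2}$, so $\Omega\le C\delta^d$.

For $d=1/2$, let $A$ be as in (4.12). The components of $A_r$ have length at least $2r$. So for $r\ge\sqrt\delta$,

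$$\mu(A_{\sqrt\delta})\le\mu(A_r)\le C|A_r|\,r^{-1/2}.$$

Integration against $dr/r$ over $[\sqrt\delta,1]$ gives $\mu(A_{\sqrt\delta})\log(1/\delta)\le CH(A,0)\le C$. Hence $\Omega\le C\delta^{1/2}/\log(1/\delta)$.

For the lower bounds, let $A$ be the support of $\mu$, contained in some $[2\varepsilon,1-2\varepsilon]$. Divide an interval $I$ of length $\delta$ into $k$ equal parts. If all of them met $A$, the concentric interval of length $3\delta$ would have mass at least $ck^{1-d}\delta^d$. This is impossible for a large fixed $k$.

So with $a=\delta/(2k)$, the function $\varphi_a$ vanishes on at least a fraction $1/(2k)$ of $I$. For every $z$ it follows that $|z||I|\le2k\int_I|\varphi_a-z|$, and therefore

$$\int_I\varphi_a\le(1+2k)\,\delta^{1/2}\,v(\varphi_a,I).$$

The cells in Lemma 4.5 (ii) cover the support of $\varphi_a$, and $\int\varphi_a=a$. Summing over them, we get

$$\Omega_\varepsilon(\mu,\delta)\ge c\,\delta^{1/2}/H(A,\delta).$$

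Finally $|A_r|\le Cr^{1-d}$, so $H(A,\delta)\le C\int_\delta^2r^{-1/2-d}dr$. In the three cases this integral has order $1$, $\log(1/\delta)$ and $\delta^{1/2-d}$. Apply Theorem 4.1. □

### 5.2. Scores which allow the rate $n^{-1/2}$

THEOREM 5.2. *Let $\varphi\in\mathcal C$ be regular at the ends. Then $R_n(\varphi)=O(n^{-1/2})$ if and only if $\varphi$ is absolutely continuous, $\varphi'\in L_2$ and $V(\varphi')<\infty$.*

PROOF. Under these conditions $N\le\delta\|\varphi'\|_2$. Since $\varphi_a=\int_0^a\varphi'(\cdot+s)\,ds$, we also have $\Omega\le\delta V(\varphi')$. Theorem 4.2 gives the rate.

Conversely, let $N+\Omega=O(\delta)$. The densities $w$ of Lemma 4.2 are then bounded in $L_2$, and $W\to\varphi$ in $L_1$. A weak limit point of the $w$ is a density of $\mu$ in $L_2$. Further, $\varphi_\delta/\delta\to\varphi'$ in $L_1$, and $V$ is a supremum of seminorms which are continuous on $L_1$. So $V(\varphi')\le\liminf\Omega/\delta<\infty$. □

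Since $V(\psi)\le\sup|\psi|$, a bounded derivative satisfies the conditions. A derivative with all moments finite need not.

For an example, place disjoint intervals of lengths $2^{-k}$, $k\ge2$, in $[1/4,3/4]$, and divide the $k$-th into $2^k$ equal cells. Let $\psi=k$ on the left half of each of these cells, and $\psi=0$ elsewhere. Then $\psi\in L_q$ for every finite $q$. The cells of the $k$-th interval form a chain of weight $1$ with $\sum v(\psi,I)=k/2$, so $V(\psi)=\infty$. For the score with $\varphi'=\psi/\int\psi$, no estimator of $\gamma$ has risk $O(n^{-1/2})$ uniformly over $\mathcal F$.
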